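# On the Sharp Threshold for Multilevel Clustering via Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel Wasserstein means (MWM) clusters the observations within each group, and the groups themselves, through one objective, so that groups can borrow strength from one another. We determine when this recovers the local clusters in a nested isotropic Gaussian model with equal cluster sizes. The number $k$ of local clusters per group tends to infinity, the dimension is at least proportional to $\log k$, and there are $k^{o(1)}$ global clusters. The number of groups, and the number of points per local cluster (at least two), are arbitrary. An explicit information rate $r$ decides the outcome. If $r\le(1-\varepsilon)\log k$, no estimated partition into equal cells captures more than a vanishing fraction of the pairs that share a local cluster. If $r\ge(1+\varepsilon)\log k$, global minimizers of equal-weight MWM, with a penalty computed from the model variances, misclassify a vanishing fraction of the points. The signal required can be smaller, by an unbounded factor, than for any method that clusters each group separately. We also find the asymptotic optimal value of this objective on pure Gaussian noise.

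## 1 Introduction

Grouped data often come as many small samples: the regions of an image, the words of a document, the measurements on one subject. One group may be too small to reveal its clusters, while a collection of related groups is not. Hierarchical Bayesian models exploit this by tying the groups to shared latent quantities (Teh et al., 2006; Rodríguez et al., 2008; Nguyen, 2016). Ho et al. (2017) and Huynh et al. (2019) proposed an optimization counterpart, multilevel Wasserstein means, in which the K-means objectives of the groups are coupled by a Wasserstein penalty. Their experiments suggest that joint optimization can do better than clustering each group first and combining the results afterwards.

The available theory does not say when this happens. The consistency theorems of Huynh et al. (2019) let every group grow while the dimension and the numbers of clusters stay fixed. In that limit, each group can be clustered unaided. Related work gives consistency for Wasserstein K-means (Groisman et al., 2026) and risk bounds for sparse barycenters (Portales et al., 2025). We ask instead: *how weak can the clusters be for a multilevel method to find them, and does MWM reach that limit?*

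For a single group, this is the threshold problem for Gaussian mixtures. With $k$ fixed and the sample size proportional to the dimension, Lesieur et al. (2016) predicted the threshold and its growth in $k$; see Miolane (2017) for rigorous variational formulas. Banks et al. (2018) proved bounds that differ by a factor $\sqrt2$ for large $k$. Even et al. (2024) located the threshold up to constant factors over a much wider range, and Ndaoud (2022) settled exact recovery for two components. Two boundary cases are also related to our result: channel capacity governs the learning of mixtures with many components (Romanov et al., 2022), and clusters of two points resemble database alignment (Dai et al., 2019). To our knowledge, no sharp threshold was known for the multilevel problem, nor one covering all cluster sizes in a single group.

Our proofs study one cluster drawn at random from a candidate solution, and bound the information that its choice carries about the data. Measuring selection effects by mutual information follows Russo and Zou (2016). The resulting rate is a total correlation divided by the number of points minus one. It is analogous to the density governing factors in random graphs (Johansson et al., 2008), and similar ratios occur in multivariate information theory (Chan et al., 2015). The transition is of the all-or-nothing type studied by Niles-Weed and Zadik (2020).

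For the nested Gaussian model with equal cluster sizes and many local clusters, our contributions are: *(i)* the exact threshold for recovering the local clusters; *(ii)* a proof that global minimizers of equal-weight MWM attain it, with an explicit penalty; *(iii)* the exact threshold for methods that cluster each group separately, and hence the gain from borrowing strength; and *(iv)* the optimal value of equal-weight MWM on pure noise.

Section 2 fixes notation. Section 3 introduces the model, the estimator and the information rates. Section 4 states the threshold theorems, Section 5 treats the optimal value, and Section 6 concludes. All proofs are in the appendices.

## 2 Background

**Wasserstein distances:** For probability measures $G,G'$ on $\mathbb R^d$ with finite second moments, $W_2^2(G,G')$ is the infimum of $\mathbb E\|X-X'\|^2$ over couplings of $G$ and $G'$. These measures form the metric space $\mathcal P_2(\mathbb R^d)$. The same construction over that space defines $W_2$ between measures of measures.

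**Multilevel Wasserstein means:** Suppose that there are $m$ groups of $n$ points, with empirical measures $P_n^1,\dots,P_n^m$. The objective of Huynh et al. (2019) is
$$
f(\boldsymbol G,\mathcal H)=\sum_{j=1}^m W_2^2(G_j,P_n^j)+\lambda W_2^2\Big(\mathcal H,\frac1m\sum_{j=1}^m\delta_{G_j}\Big).\tag{1}
$$
The atoms of $G_j$ are the local centers of group $j$. The atoms of $\mathcal H$, which are themselves measures, are the global means.

**Information quantities:** We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, in nats. A random variable inside $\mathrm{KL}$ stands for its law. The standard Gaussian law, in any dimension, is $\gamma$. For an array $x$ of points, $\|x\|^2$ is the sum of their squared norms.

## 3 Clustering multilevel data with many local clusters

### 3.1 The nested Gaussian model

We use an equal-size version of the hierarchical generating processes in Huynh et al. (2019). There are $M$ global clusters of $g$ groups each. Every group has $k$ local clusters of $s$ points each. Thus
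$$m=Mg,\qquad n=ks,\qquad\text{and we set}\quad p=gs,\qquad R=\log k.$$
Let $u(j)$ be the global cluster of group $j$. For $u\le M$, $j\le m$, $l\le k$ and $t\le s$, draw independently at each level
$$
Y_{u,l}\sim N(0,\eta^2I_d),\qquad Z_{j,l}\sim N(Y_{u(j),l},\tau^2I_d),\qquad X_{j,l,t}\sim N(Z_{j,l},\sigma^2I_d).\tag{2}
$$
Only the points $X_{j,l,t}$ are observed. The groups are presented in uniformly random order, as are the points within each group. We take $\sigma>0$ and choose units so that $\sigma^2+\tau^2+\eta^2=1$.

All limits are taken along sequences of parameters satisfying the following condition.

> **(A)** $k\to\infty$, $\ d\ge c_0\log k$ for a fixed $c_0>0$, and $\log M=o(\log k)$. The integers $g\ge1$ and $s\ge2$, and the variances, may vary arbitrarily.

The $p$ observations descended from one $Y_{u,l}$ form a *family*. We arrange a family as a $g\times s$ array, with one row per group. On such arrays, let $\Pi_1$ replace each entry by its row mean, and let $\Pi_0$ replace each entry by the overall mean. A family has law $N(0,\Sigma\otimes I_d)$, where
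$$\Sigma=\sigma^2I+s\tau^2\Pi_1+p\eta^2\Pi_0.$$
This matrix has unit diagonal. Its eigenvalues are
$$a=\sigma^2,\qquad b=a+s\tau^2,\qquad c=b+p\eta^2,$$
with multiplicities $p-g$, $g-1$ and $1$.

**Information rates:** Put $\rho=\tau^2+\eta^2$. The relative entropies from $\gamma$ of a local cluster and of a family are
$$
T_{\rm loc}=-\frac d2\big[(s-1)\log a+\log(a+s\rho)\big],\qquad
T=-\frac d2\big[(p-g)\log a+(g-1)\log b+\log c\big].
$$
Define
$$
r_{\rm loc}=\frac{T_{\rm loc}}{s-1},\qquad r_{\rm joint}=\frac{T}{p-1},\qquad r=\max\{r_{\rm loc},r_{\rm joint}\}.\tag{3}
$$

**High level idea:** Once one member of a cluster is fixed, specifying each further member takes about $\log k$ nats. The rates in (3) measure the evidence available per further member. The data can be decoded either one local cluster at a time or one family at a time, and the better rate must exceed $\log k$.

### 3.2 Equal-weight multilevel Wasserstein means

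**Problem formulation:** *Equal-weight MWM* minimizes (1) over
$$G_j=\frac1k\sum_{l=1}^k\delta_{\theta_{j,l}},\qquad \mathcal H=\frac1M\sum_{u=1}^M\delta_{H_u},$$
where the $\theta_{j,l}\in\mathbb R^d$ and the $H_u\in\mathcal P_2(\mathbb R^d)$ are unrestricted. By integrality of transportation polytopes, there are optimal couplings that assign exactly $s$ points to each local center and exactly $g$ groups to each global mean. A *solution* is a measurably chosen global minimizer together with such assignments. For $\lambda=0$, the local assignments are those of equal-size K-means in each group.

**Connection with the hierarchical model:** Set
$$w_1=\frac1a-\frac1b,\qquad w_0=\frac1b-\frac1c,\qquad\Psi(x)=w_1\|\Pi_1x\|^2+w_0\|\Pi_0x\|^2.$$
Since $\Sigma^{-1}=a^{-1}I-w_1\Pi_1-w_0\Pi_0$, the likelihood of a division into families increases with the sum of $\Psi$ over them. Lemma B.1 shows that MWM weighs the same two terms in the same ratio when
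$$
\lambda=\lambda^*:=m\,\frac{w_0}{w_1}=\frac{m\,g\,\sigma^2\eta^2}{\tau^2(\sigma^2+s\tau^2+p\eta^2)}.\tag{4}
$$

**Error criteria:** An *estimator* partitions every group into $k$ cells of size $s$. Its error $e_{\rm loc}$ is the fraction, among pairs of distinct points placed in one cell, that belong to different true local clusters. Labeling the cells by majority shows that at most a fraction $2e_{\rm loc}$ of the points is misclassified, up to relabeling in each group. A random partition has $\mathbb E e_{\rm loc}\to1$.

For $g\ge2$, we define $e_{\rm glob}$ in the same way, using pairs of groups assigned to one global mean.

### 3.3 The threshold in special cases

**Example 1.** Let $g=1$, so that $r=r_{\rm loc}$.

- If $s=2$, then $r=-\frac d2\log(1-\rho^2)$, the mutual information that governs database alignment.
- If $s\rho\to\infty$, then $r\sim\frac d2\log(1+\rho/\sigma^2)$, the capacity of $d$ uses of a Gaussian channel.
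- If $s\rho\to0$, then $r\sim ds\rho^2/4$. The equation $r=\log k$ becomes $d\rho\sim2\sqrt{dk\log k/n}$, in agreement with the large-$k$ prediction of Lesieur et al. (2016).

**Example 2.** Let $\tau=\eta$ and $s\log k\ll d\ll g\log k$, so that the groups are small and numerous. Expanding (3), the equations $r_{\rm joint}=\log k$ and $r_{\rm loc}=\log k$ become, respectively,
$$\eta^2\sim\frac{2\log k}{d}\qquad\text{and}\qquad\eta^2\sim\sqrt{\frac{\log k}{ds}}.$$
The second value exceeds the first by the factor $\frac12\sqrt{d/(s\log k)}$, which tends to infinity.

## 4 Consistency results

Fix $\varepsilon>0$. The first theorem applies to all estimators, whatever their running time.

**Theorem 4.1.** *Assume model (2) and condition (A).*

*(i) If $r\le(1-\varepsilon)\log k$, every estimator has $\mathbb Ee_{\rm loc}\to1$, even if it is given the variances and the true global clusters.*

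*(ii) If $r_{\rm loc}\le(1-\varepsilon)\log k$, every estimator that partitions each group using only that group's data has $\mathbb Ee_{\rm loc}\to1$.*

The second theorem shows that MWM reaches this limit.

**Theorem 4.2.** *Assume model (2) with $\tau,\eta>0$, condition (A), and $r\ge(1+\varepsilon)\log k$. Every solution of equal-weight MWM satisfies the following.*

*(i) If $\lambda=\lambda^*$, and either $r_{\rm joint}\ge r_{\rm loc}$ or $s\to\infty$, then $\mathbb Ee_{\rm loc}\to0$.*

*(ii) If $\lambda=0$ and $r_{\rm loc}\ge r_{\rm joint}$, then $\mathbb Ee_{\rm loc}\to0$.*

*(iii) If $\lambda=\lambda^*$ and $r_{\rm joint}\ge(1+\varepsilon)r_{\rm loc}$, then also $\mathbb Ee_{\rm glob}\to0$.*

Both theorems are proved in Appendix B.

**Remark:** (i) Up to the margin $\varepsilon$, borrowing strength makes the difference between failure and success exactly when
$$r_{\rm loc}<\log k<r_{\rm joint}.$$
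In this region, every estimator that fixes its local partitions before comparing groups has $\mathbb Ee_{\rm loc}\to1$, whereas MWM recovers both levels. Example 2 shows that the region can be arbitrarily wide.

(ii) Sharpness is claimed for the local clusters. Theorem 4.2(iii) is only a sufficient condition for recovering the global clusters.

## 5 Optimal value on data without cluster structure

The same rates determine how well MWM can fit noise. Let $\beta=\lambda/(\lambda+m)$, and define
$$
\kappa=\frac{1-\beta}{s}+\frac\beta p,\qquad
\Gamma(\rho,\omega)=(1-\beta)\frac{s-1}{s}\rho+\beta\,\frac{(s-1)\rho+(p-s)\omega}{p}.
$$
Write $r(\rho,\omega)$ for the rate (3) with $\sigma^2=1-\rho$, $\tau^2=\rho-\omega$ and $\eta^2=\omega$. Put
$$\Gamma^*=\max\{\Gamma(\rho,\omega):\ 0\le\omega\le\rho<1,\ r(\rho,\omega)\le\log k\}.$$

**Theorem 5.1.** *Assume (A), and let all observations be independent $N(0,I_d)$. For any sequence of penalties $\lambda\ge0$, equal-weight MWM satisfies*
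$$\frac1m\,\mathbb E\min f=d(1-\kappa)-(1+o(1))\,d\,\Gamma^*.$$

The proof is in Appendix B. The term $d(1-\kappa)$ is the expected cost of a division into families chosen without looking at the data. Optimizing the division therefore gains as much as it would on the most favorable nested model with $r\le\log k$.

## 6 Conclusion

In the nested Gaussian model with many local clusters of equal size, recovery changes from almost nothing to almost everything at $r=\log k$, and equal-weight MWM attains this threshold.

Several questions remain. Our results concern global minimizers, and we do not claim that an efficient algorithm finds them; the results of Even et al. (2024) suggest a computational gap already for one group. The choice of penalty uses the model variances. Finally, we have not treated free weights, unequal cluster sizes or non-Gaussian data.

## Appendix A. Information inequalities

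We use the following standard facts. For those on entropy, see Cover and Thomas (2006).

**Variational inequality:** $\mathbb E_\mu h\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^h$. In particular, $\mathrm{KL}(\mu\|\gamma)\ge\mathbb E_\mu\log(d\nu/d\gamma)$ for every nondegenerate Gaussian law $\nu$.

**Transportation inequality (Talagrand, 1996):** If $\nu$ is Gaussian with covariance at most $vI$, then $W_2^2(\mu,\nu)\le2v\,\mathrm{KL}(\mu\|\nu)$.

**Han's inequality:** For exchangeable variables with values in a finite set, let $D_j$ be the relative entropy of the first $j$ from the uniform law. Then $D_j/j$ is nondecreasing.

**Total correlation:** The function $\phi(x)=x-1-\log x$ satisfies
$$
\frac{(x-1)^2}{2\max(1,x)}\le\phi(x)\le\frac{(x-1)^2}{2\min(1,x)}.\tag{5}
$$
For a set $A$ of positions in the array, let $\Sigma_A$ be the corresponding principal submatrix. Define
$$T(A)=-\frac d2\log\det\Sigma_A=\frac d2\operatorname{tr}\phi(\Sigma_A).$$
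Since entropy is submodular, $T(\cdot)$ is supermodular. It vanishes on singletons, and $T\ge gT_{\rm loc}$.

A *symmetry* of the array permutes the rows and permutes the entries within each row.

**Lemma A.1.** *For every nonempty $A$, we have $T(A)\le r(|A|-1)$.*

*Proof.* Let $r'$ be the maximum of $T(A)/(|A|-1)$ over $|A|\ge2$, and let $A$ be a maximizer of largest size. If a maximizer $A'$ meets $A$, then
$$T(A\cup A')\ge T(A)+T(A')-T(A\cap A')\ge r'(|A\cup A'|-1),$$
so $A'\subseteq A$. Consequently, every symmetry that fixes a position of $A$ preserves $A$. If $A$ lies in one row, it must therefore be that whole row. If it meets two rows, it must be the whole array. Hence $r'=r$. ∎

## Appendix B. Proofs of theorems

Let $V$ be the collection of all variables in (2), indexed before shuffling. We call $(j,l,t)$ the *address* of $X_{j,l,t}$.

A *selection* is a random $g\times s$ array $J$ of distinct addresses. Each row lies in one group, and different rows lie in different groups. We require that, conditionally on $V$:

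- **(S1)** each entry of $J$ is uniform on the $mn$ addresses;
- **(S2)** the law of $J$ is invariant under symmetries.

Let $x$ be the array of selected points. By (S1), each entry of $x$ is standard Gaussian. Also, given $V$, any fixed address belongs to $J$ with probability $1/(Mk)$.

Let $e_1$ be the probability that two given positions in one row hold members of different families. Let $e_0$ be the same probability for a uniformly random pair of distinct positions. If two entries are in different families, any third entry differs in family from at least one of them. Hence $e_0\ge e_1/2$.

The mean of $\Psi$ on a true family is $\Psi^*=dp(1/a-1)$. We call a selection *competitive* if $\mathbb E\Psi(x)\ge\Psi^*$.

**Lemma B.1.** *Let $\beta=\lambda/(\lambda+m)$ and*
$$L_\beta(x)=\|x\|^2-(1-\beta)\|\Pi_1x\|^2-\beta\|\Pi_0x\|^2.$$

*(i) Divide the groups into $M$ sets of size $g$. Divide the points of each set into $k$ arrays, each with one row per group. Then $\min f/m$ is at most the average of $L_\beta/p$ over these arrays.*

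*(ii) Every solution yields a selection with $\mathbb EL_\beta(x)/p\le\mathbb E\min f/m$ and $e_1=\mathbb Ee_{\rm loc}$. If $g\ge2$, then $\mathbb Ee_{\rm glob}\le2e_0$. If $\lambda=\lambda^*$, the selection is competitive.*

*Proof.* We have $\min_\theta\{\|z-\theta\|^2+\frac\lambda m\|\theta-y\|^2\}=\beta\|z-y\|^2$. It follows that
$$
\min_{\theta_1,\dots,\theta_g,y}\ \sum_{j=1}^g\sum_{i=1}^s\|x_{ji}-\theta_j\|^2+\frac{\lambda s}m\sum_{j=1}^g\|\theta_j-y\|^2=L_\beta(x).\tag{6}
$$
For (i), use the minimizers in (6) as the atoms of the $G_j$ and the $H_u$.

For (ii), choose $u$ uniformly and draw $y\sim H_u$. In each group $j$ assigned to $H_u$, draw a local center from an optimal coupling of $G_j$ and $H_u$, conditionally on $y$. Take the cells of these centers as rows, and apply a uniformly random symmetry.

Each row is a uniformly random estimated cell, so this is a selection and $e_1=\mathbb Ee_{\rm loc}$. Given the data, the expression minimized in (6), evaluated at the drawn centers and $y$, has mean $(p/m)\min f$. This proves the bound on $\mathbb EL_\beta$.

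If $g\ge2$, at least half of all pairs of positions lie in different rows. This gives $\mathbb Ee_{\rm glob}\le2e_0$.

Finally, at $\lambda^*$ we have $L_\beta(x)=\|x\|^2-\Psi(x)/(w_0+w_1)$. Applying (i) to the true families, and using $\mathbb E\|x\|^2=dp$, shows that the selection is competitive. ∎

A *block* $B$ is a set of $p'=g's'$ positions consisting either of $g'$ full rows, or of $s'$ positions in one row. Its *reference law* chooses a uniform group for each row and a uniform point of that group for each position, all independently.

Let $\mathsf D(J_B)$ be the relative entropy of $J_B$ from the reference law. Let $\mathsf D(J_B|V)$ be the mean relative entropy of its conditional law given $V$. Then
$$I(V;J_B)=\mathsf D(J_B|V)-\mathsf D(J_B).$$

**Lemma B.2.** *Under (A), every selection satisfies*
$$
\mathsf D(J|V)\le(p-1)R+o(pR),\qquad \mathsf D(J_{\rm row}|V)\le(s-1)R+s.\tag{7}
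$$
*For every block $B$,*
$$
\mathsf D(J)\ge\frac p{p'}\mathsf D(J_B),\qquad\mathsf D(J|V)\ge\frac p{p'}\mathsf D(J_B|V).\tag{8}
$$

*Proof.* Given $V$, no unordered set is selected with probability above $1/(Mk)$. By (S2), its $g!(s!)^g$ arrangements are equally likely. Therefore
$$\mathsf D(J|V)\le g\log m+p\log n-\log\big(Mk\,g!(s!)^g\big)\le(p-1)R+p+g\log(eM).$$
For one row, the same argument gives the bound $\log m+s\log n-\log(mk\,s!)$. This proves (7).

For (8), apply Han's inequality to the rows. If $B$ is part of one row, apply it again to the entries of that row, given its group. The group is uniform by (S1), so it contributes no relative entropy. Both steps remain valid conditionally on $V$. ∎

The next proposition is the main step, and it serves both sides of the threshold. Informally, $U$ counts the selected points that repeat a family already well represented in the selection.

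**Proposition B.3.** *Assume (A) and $r\le C_0R$ for a fixed $C_0$. Fix $\xi>0$. Eventually along the sequence, every competitive selection admits a number $U\ge0$ such that*
$$
\mathsf D(J|V)\ge T+(R-r)U-\xi pR,\qquad
\mathsf D(J)\ge RU-\xi pR,\qquad
1-e_1\le\frac{2U}p+\xi.\tag{9}
$$

*Proof.* Fix a large $L\ge\max(2,2/c_0)$, and then a small $\delta>0$. Constants $C$ depend only on $c_0$ and $C_0$. Constants $C_L$ may also depend on $L$. Since
$$d\,\phi(a)\le2r_{\rm loc}\le2C_0R,\tag{10}$$
condition (A) gives $a\ge1/C$.

**Step 1: a block with bounded covariance.** Let $N=\lceil Ld/R\rceil$. Choose $B$ as follows.

- If $p\le N$, take the whole array.
- If $p>N$ and $s\ge N$, take $N$ positions of one row.
- Otherwise, take $\lceil N/s\rceil$ full rows.

In all cases $s'\ge2$ and $p'\le4Ld/R$. In the last two cases, $p'\ge Ld/R$. Lemma A.1 gives $T(B)\le4C_0Ld$, so the eigenvalues of $\Sigma_B$ lie in $[1/C,C_L]$. By (5),
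$$
d\,\|\Sigma_A-I\|_F^2\le C_LT(A)\le C_L|A|R\qquad\text{for all }A\subseteq B.\tag{11}
$$

**Step 2: the block retains its share of information.** We claim that
$$
\frac p{p'}\mathrm{KL}(x_B\|\gamma)\ge T-C\,\frac{\log L}{L}\,pR.\tag{12}
$$
If $p\le N$, apply the variational inequality with $\nu=N(0,\Sigma\otimes I_d)$. It gives
$$\mathrm{KL}(x\|\gamma)\ge T+\tfrac12(\mathbb E\Psi(x)-\Psi^*)\ge T.$$

Otherwise, for $\vartheta\in[0,1]$ let $K_\vartheta=a^{-1}I-\vartheta(w_1\Pi_1+w_0\Pi_0)$. Define $K_\vartheta^B$ and $\Psi^B$ with the same coefficients as $K_\vartheta$ and $\Psi$, but with the row and overall averages taken in $B$.

By (S2) and Jensen's inequality, $\mathbb E\Psi^B(x_B)/p'\ge\mathbb E\Psi(x)/p\ge\Psi^*/p$. The variational inequality, applied with the Gaussian law of precision $K_\vartheta^B$, now gives
$$
\frac p{p'}\mathrm{KL}(x_B\|\gamma)\ge\frac{dp}{2p'}\log\det K_\vartheta^B-\frac{1-\vartheta}2\Psi^*.
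$$
Take $\vartheta=1-1/L$. Then
$$\log\det K^B_\vartheta=-p'\log a-(g'-1)\alpha_1-\alpha_0,$$
where $\alpha_1=-\log(1-\vartheta aw_1)$ and $\alpha_0=-\log(1-\vartheta a(w_1+w_0))$ both lie in $[0,\log L]$. Since $(p/p')(g'-1)\le g-1$ and $d/p'\le R/L$, our lower bound is at least
$$
\Phi(\vartheta)-\frac{\log L}{2L}\,pR,\qquad\text{where}\quad\Phi(\vartheta)=\frac d2\log\det K_\vartheta-\frac{1-\vartheta}2\Psi^*.
$$
The function $\Phi$ is concave, and $\Phi(1)=T\le C_0pR$. By (5) and (10), $\Phi(0)=-\frac{dp}2\phi(1/a)\ge-CpR$. Thus $\Phi(1-1/L)\ge T-CpR/L$, which proves (12).

**Step 3: a coarse description of the overlap.** Let $\mathcal Q$ be the partition of $B$ according to the true families of the selected points. Call its members *classes*, and call the intersection of a class with a row a *piece*. Refine $\mathcal Q$ to a partition $\mathcal P$ as follows:

- keep each class of size greater than $\delta p'$;
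- from the other classes, keep each piece of size greater than $\delta s'$;
- split everything else into singletons.

Put
$$U'=\mathbb E(p'-|\mathcal P|),\qquad U=\frac p{p'}U'.$$

At most $1/\delta$ classes are kept, and at most $1/\delta$ pieces are kept in each row. So $\mathcal P$ takes at most $(1+2/\delta)^{p'}$ values. Under the reference law, the labels $l$ are independent and uniform. They are constant on each member of a fixed partition $\mathcal P$ with probability $k^{|\mathcal P|-p'}$. The variational inequality, applied to $(p'-|\mathcal P|)R$, yields
$$
\mathsf D(J_B)\ge RU'-p'\log(1+2/\delta).\tag{13}
$$

At most $2(p'-|\mathcal P|)$ positions are not singletons of $\mathcal P$. A singleton shares its family with at most a fraction $\delta$ of the other positions in its row of $B$. By (S2),
$$1-e_1\le2U'/p'+\delta.\tag{14}$$

For a partition $\mathcal R$ of $B$, obtain $\Sigma_{\mathcal R}$ from $\Sigma_B$ by setting the entries between different members to zero. Let $\nu_{\mathcal R}=N(0,\Sigma_{\mathcal R}\otimes I_d)$ and $\iota_{\mathcal R}=\log(d\nu_{\mathcal R}/d\gamma)$.

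The points at any fixed array of addresses have law $\nu_{\mathcal Q}$, for the partition $\mathcal Q$ of those addresses. Data processing and convexity of relative entropy therefore give
$$
I(V;J_B)\ge\mathbb E\,\mathrm{KL}\big(\mathrm{law}(x_B|J_B)\,\|\,\nu_{\mathcal Q}\big)\ge\mathrm{KL}(x_B\|\gamma)-\mathbb E\,\iota_{\mathcal Q}(x_B).\tag{15}
$$
It remains to bound the last expectation.

**Step 4: the discarded correlations are negligible.** For each position, passing from $\Sigma_{\mathcal Q}$ to $\Sigma_{\mathcal P}$ removes at most $\delta(s'-1)$ entries equal to $\rho$, and at most $2\delta(p'-s')$ entries equal to $\eta^2$. Every row sum of $\Sigma_B$ equals its largest eigenvalue. Hence
$$\|\Sigma_{\mathcal Q}-\Sigma_{\mathcal P}\|_{\rm op}\le C_L\delta,\qquad\|\Sigma_{\mathcal Q}-\Sigma_{\mathcal P}\|_F^2\le2\delta\|\Sigma_B-I\|_F^2.$$

Write the eigenvalues of $\Sigma_{\mathcal P}^{-1}\Sigma_{\mathcal Q}$ as $1+\mu_i$. Since $\Sigma_{\mathcal P}\succeq aI$, these bounds and (11) give $|\mu_i|\le C_L\delta$ and $d\sum_i\mu_i^2\le C_L\delta p'R$. For $t=\delta^{-1/2}$ and $\delta$ small, (5) gives
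$$
\log\mathbb E_{\nu_{\mathcal Q}}e^{t(\iota_{\mathcal Q}-\iota_{\mathcal P})}=\frac d2\sum_i\big[\phi(1-t\mu_i)+t\phi(1+\mu_i)\big]\le dt^2\sum_i\mu_i^2\le C_Lp'R.
$$

By Lemma B.2, eventually $I(V;J_B)\le2p'R$. Apply the variational inequality conditionally on $J_B$, and use the first inequality in (15). We obtain
$$
\mathbb E\,\iota_{\mathcal Q}(x_B)\le\mathbb E\,\iota_{\mathcal P}(x_B)+C_L\sqrt\delta\,p'R.\tag{16}
$$

**Step 5: the retained sets are typical.** Let $S$ be a nonempty set of addresses in one family that can occupy some positions $A\subseteq B$. Let $F_S$ be the logarithm of the density of $N(0,\Sigma_A\otimes I_d)$ with respect to $\gamma$, evaluated at the points of $S$, minus $T(A)$. This variable depends only on $S$ and $V$.

For fixed $S$, the variable $F_S$ has the law of $\frac12\sum_i(\lambda_i-1)(\chi_i-d)$. Here the $\lambda_i$ are the eigenvalues of $\Sigma_A$, and the $\chi_i$ are independent $\chi^2_d$ variables. By (5) and (11), for large $R$,
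$$\mathbb E\,e^{F_S/\sqrt R}\le e^{C_L|S|}.\tag{17}$$

Let $\pi(S)$ be the probability that a uniformly random $g'\times s'$ subarray of the family contains $S$. Given $V$, the whole selection contains $S$ with probability at most $1/(Mk)$. Given also the unordered selected set, (S2) makes $J_B$ a uniformly random subarray of it. Therefore
$$\mathbb P(S\subseteq J_B\mid V)\le\frac{\pi(S)}{Mk}.\tag{18}$$
There are $Mk$ families. Within each one, $\sum_S\pi(S)\le2^{p'}$. If the sum is restricted to sets lying in a single row, it is at most $g'2^{s'}$.

We use the inequality $F\le\sqrt R\,(h+e^{F/\sqrt R-h})$, with $h=(C_L+1)p'$ and $C_L$ as in (17). By (17) and (18), the sum of $F_S$ over the retained classes has expectation at most
$$\sqrt R\,\big(h/\delta+2^{p'}e^{C_Lp'-h}\big)\le\sqrt R\,(h/\delta+1).$$
For the retained pieces, take $h=(C_L+1)s'$. The corresponding bound is $g'\sqrt R\,(h/\delta+1)$. Singletons contribute zero. Using Lemma A.1,
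$$
\mathbb E\,\iota_{\mathcal P}(x_B)\le\mathbb E\sum_{A\in\mathcal P}T(A)+\frac{C_L}\delta p'\sqrt R\le rU'+\frac{C_L}\delta p'\sqrt R.\tag{19}
$$

**Step 6: conclusion.** Add (13) and (15), and multiply by $p/p'$. Using (8), (12), (16) and (19), we get
$$
\mathsf D(J|V)\ge T+(R-r)U-\Big(C\frac{\log L}L+C_L\sqrt\delta+o(1)\Big)pR.
$$
Choosing $L$ large and then $\delta$ small gives the first claim in (9). The second follows from (8) and (13), and the third from (14). ∎

We next show that a competitive selection carrying little information is nearly correct.

**Lemma B.4.** *Assume (A) and $\tau,\eta>0$. If a competitive selection has $I(V;J)=o(T)$, then $e_1\to0$. If also $r_{\rm joint}\ge(1+\varepsilon)r_{\rm loc}$, then $e_0\to0$.*

*Proof.* Put $\mathcal I=I(V;J)$. We write $x=\mu+\zeta$ in two ways.

- At level 1, $\mu$ lists the centers $Z$ of the selected points, and $(\Pi,v,q)=(\Pi_1,a,g)$.
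- At level 0, $\mu$ lists their ancestors $Y$, and $(\Pi,v,q)=(\Pi_0,b,1)$.

In both cases $q$ is the rank of $\Pi$. At fixed addresses, $\zeta$ is a centered Gaussian array with covariance at most $vI$, independent of all the centers at that level.

Apply the transportation inequality conditionally on these centers and on $J$. By data processing and the chain rule, it produces an array $\zeta'$ that conditionally has this Gaussian law and satisfies $\mathbb E\|\zeta-\zeta'\|^2\le2v\mathcal I$.

Let $\Delta=\mathbb E\|(I-\Pi)\mu\|^2$. By (S1), $\mathbb E\langle\mu,\zeta\rangle=0$. Consequently
$$\mathbb E\langle\Pi\mu,\zeta\rangle=-\mathbb E\langle(I-\Pi)\mu,\zeta-\zeta'\rangle\le\sqrt{2v\mathcal I\Delta}.$$
Also $\mathbb E\|\Pi\zeta\|^2\le v(\sqrt{qd}+\sqrt{2\mathcal I})^2$. Expanding $\|\Pi x\|^2$ gives
$$
\mathbb E\|\Pi x\|^2\le\big(\mathbb E\|\mu\|^2+vqd\big)-\frac\Delta2+6v\mathcal I+2v\sqrt{2qd\,\mathcal I}.\tag{20}
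$$
By (S1) again, the term in parentheses is the value of the left side for a true family.

For $0<y\le1\le z$, (5) gives $(1-y/z)^2\le4\phi(y)+4\phi(z)$. Apply this with $y=a$, first with $z=a+s\rho$ and then with $z=c$. Since $T\ge gT_{\rm loc}$, we find
$$gd(w_1a)^2\le8T,\qquad d(w_0b)^2\le8T.$$
Moreover $w_1a\le1$ and $w_0b\le1$. Multiply the two instances of (20) by $w_1$ and $w_0$, add them, and use competitiveness. This yields
$$
w_1\Delta_1+w_0\Delta_0\le24\mathcal I+32\sqrt{T\mathcal I}=o(T).\tag{21}
$$

We now bound the left side from below. Recall that $\mathbb P(\chi_d^2\le td)\le(et)^{d/2}$ for $0<t<1$. By (A) and a union bound, there is a constant $c_1>0$ for which each of the following events has probability at most $1/k$:

- a given $Z_{j,l}$ lies within squared distance $c_1d\rho$ of another center in its group;
- a given $Y_{u,l}$ lies within squared distance $c_1d\eta^2$ of another $Y_{u',l'}$.

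By (S1), these bounds also hold for the centers of any one selected point. Expressing variances through pairwise distances, we obtain
$$
w_i\Delta_i\ge\frac{c_1}2A_i\,(e_i-1/k)_+\quad(i=0,1),\tag{22}
$$
where $A_1=dw_1g(s-1)\rho$ and $A_0=dw_0(p-1)\eta^2$.

Using $-\log x\le1/x-1$ and $w_0\tau^2\le w_1g\rho$,
$$2T\le d(\operatorname{tr}\Sigma^{-1}-p)=A_1+A_0+dw_0(s-1)\tau^2\le2A_1+A_0.$$
Thus $\max(A_0,A_1)\ge T/2$. Since $e_0\ge e_1/2$, (21) and (22) imply $e_1\to0$.

For the last claim, put $b_1=b+s\eta^2$. Then
$$2(T-gT_{\rm loc})=d\Big[(g-1)\log\frac{b_1}b+\log\frac{b_1}c\Big]\le dw_0(p-s)\eta^2\le A_0.$$
The additional hypothesis gives $gT_{\rm loc}\le T/(1+\varepsilon)$, so $A_0\ge2\varepsilon T/(1+\varepsilon)$. Now (21) and (22) imply $e_0\to0$. ∎

Below the threshold, we apply Proposition B.3 to a draw from the posterior.

**Lemma B.5.** *Assume (A), $M=1$ and $r\le R$. Let $X$ denote the observed data. Then $\mathrm{KL}(X\|\gamma)=o(kpR)$. If moreover $r\le(1-\varepsilon)R$, a labeling drawn from the posterior has $\mathbb Ee_{\rm loc}\to1$.*

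*Proof.* Let $\ell$ be the true labeling of the observed points. It is uniform over $(n!/(s!)^k)^g$ possibilities. Given $\ell$, the data have relative entropy $kT$ from $\gamma$. Writing $F=\mathrm{KL}(X\|\gamma)$, we therefore have $I(\ell;X)=kT-F$.

Draw $\ell'$ from the posterior given $X$, and let $S_l$ be the set of points that it labels $l$. Subadditivity of entropy and symmetry among the labels give
$$
H(S_1|X)\ge\frac1kH(\ell'|X)\ge p\log n-p-g\log s!-T+\frac Fk.
$$

Let $J$ be a uniformly random arrangement of the addresses of $S_1$. By the same symmetry, every point lies in $S_1$ with conditional probability $1/k$, so $J$ is a selection. Since $(X,\ell')$ and $(X,\ell)$ have the same law, $x$ is distributed as a true family. Thus $J$ is competitive.

Conditioning additionally on the shuffling can only reduce entropy, so
$$H(J|V)\ge H(S_1|X)+\log\big(g!(s!)^g\big).$$
It follows that $\mathsf D(J|V)\le T-F/k+2p$. Comparing with (9), for every $\xi>0$ we eventually have
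$$\frac Fk+(R-r)U\le\xi pR+2p.$$
Both terms on the left are nonnegative, which proves the first claim. If $R-r\ge\varepsilon R$, then $U/p\le(\xi+2/R)/\varepsilon$. The last inequality in (9) now gives $e_1\to1$. By symmetry, $e_1$ is the expected error of $\ell'$. ∎

**PROOF OF THEOREM 4.1.** Given the true global clusters, the data split into $M$ independent copies of the model with $M=1$.

Let $N_0=mn(s-1)/2$ be the number of pairs that share a local cluster. For a pair $\{i,i'\}$ in one group, let $q_{ii'}$ be the posterior probability that it does so. Then $\mathbb E\sum q_{ii'}^2$ is the expected number of pairs placed together both by the truth and by a posterior draw. By Lemma B.5, this is $o(N_0)$.

Any estimator places exactly $N_0$ pairs together. By the Cauchy–Schwarz inequality, the expected number of these that are correct is at most
$$\Big(N_0\,\mathbb E\sum q_{ii'}^2\Big)^{1/2}=o(N_0).$$
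This proves (i).

A single group follows model (2) with $m=1$, for which $r=r_{\rm loc}$. The bound above does not depend on the estimator, so applying it to each group proves (ii). ∎

**PROOF OF THEOREM 4.2.** Let $J$ be the competitive selection from Lemma B.1. Under either hypothesis in (i),
$$T\ge r(p-1)-o(pr).\tag{23}$$
Indeed, $T=r(p-1)$ if $r=r_{\rm joint}$. Otherwise $T\ge gT_{\rm loc}=r(p-g)$, and $g=o(p)$ when $s\to\infty$.

We claim that $I(V;J)=o(T)$. By passing to subsequences, we may assume that $r/R$ either tends to infinity or is bounded. In the first case, the claim follows from (7) and (23).

In the second case, (7), (9) and (23) give
$$(r-R)(p-1-U)\le(\xi+o(1))pR.$$
Since $r-R\ge\varepsilon R$, we get $p-1-U\le(\xi+o(1))p/\varepsilon$. Using (7) and (9) again,
$$
I(V;J)=\mathsf D(J|V)-\mathsf D(J)\le(p-1-U)R+(\xi+o(1))pR\le\Big(\frac\xi\varepsilon+\xi+o(1)\Big)pR.
$$
As $\xi$ is arbitrary, the claim follows. Lemmas B.4 and B.1 now prove (i) and (iii).

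When $m=1$, the penalty vanishes on taking $H_1=G_1$, so MWM is equal-size K-means for every $\lambda$. Applying (i) to each group separately proves (ii). ∎

**PROOF OF THEOREM 5.1.** The data follow model (2) with $\tau=\eta=0$.

*Lower bound.* Take the selection from Lemma B.1. The matrix with entries $\mathbb E\langle x_i,x_{i'}\rangle/d$ has unit diagonal. By (S2), it has a common entry $\rho$ within rows and a common entry $\omega$ between rows; set $\omega=0$ if $g=1$. Direct computation gives
$$\mathbb EL_\beta(x)/p=d(1-\kappa)-d\,\Gamma(\rho,\omega).$$

Define $T(\rho,\omega)$ and $T_{\rm loc}(\rho)$ as $-d/2$ times the log-determinants of this matrix and of its one-row submatrix. The points at fixed distinct addresses have law $\gamma$. Hence the maximum-entropy property of Gaussian laws, data processing and (7) give
$$T(\rho,\omega)\le\mathrm{KL}(x\|\gamma)\le I(V;J)\le(1+o(1))(p-1)R.$$
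In the same way, $T_{\rm loc}(\rho)\le(1+o(1))(s-1)R$. Both functions are convex and vanish at zero. Multiplying $(\rho,\omega)$ by a factor $1-o(1)$ therefore makes both bounds hold without the $o(1)$ terms.

We can further arrange $0\le\omega\le\rho$, keeping both bounds and not decreasing $\Gamma$.

- If $\omega>\rho$, average the matrix over all permutations of the $p$ positions. This raises $\rho$, preserves $(s-1)\rho+(p-s)\omega$, and does not increase $T$. For the resulting exchangeable matrix, supermodularity makes $T(A)$ a convex function of $|A|$ that vanishes at $1$. So the bound on $T$ implies the bound on $T_{\rm loc}$.
- If now $\omega<0$, replace it by zero, which makes $T=gT_{\rm loc}$. If $\rho<0$, replace it by zero as well.

Thus the original pair satisfies $\Gamma(\rho,\omega)\le(1+o(1))\Gamma^*$, which proves the lower bound.

*Upper bound.* Splitting the groups into $M$ fixed sets reduces the problem to $M=1$. We transfer a good labeling from a nested model to pure noise by the transportation inequality. This step is in the spirit of the concentration argument of Frieze (1990).

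Let $(\rho,\omega)$ attain $\Gamma^*$, and let $X'$ follow model (2) with these parameters. By Lemma B.5, we can couple $X'$ with the noise data $X$ so that $\mathbb E\|X-X'\|^2=o(kpR)$. Divide both data sets according to the true families of $X'$. Let $x$ and $x'$ be a uniformly chosen pair of corresponding arrays. For $\Pi=\Pi_0$ and $\Pi=\Pi_1$,
$$\mathbb E\|\Pi x\|^2\ge\mathbb E\|\Pi x'\|^2-o\Big(\sqrt{pR\ \mathbb E\|\Pi x'\|^2}\Big).$$
Lemma B.1(i) and concavity of the square root then give
$$
\frac1m\mathbb E\min f\le d(1-\kappa)-d\Gamma^*+o\Big((1-\beta)\sqrt{dR/s}+\sqrt{dR/p}+\sqrt{Rd\Gamma^*}\Big).\tag{24}
$$

It remains to compare the error with $d\Gamma^*$. For $j$ points with common correlation $0\le\rho\le1/2$, the total correlation is at most $(j-1)\,d\min\{j\rho^2/2,\rho\}$. Therefore, for a small constant $c_2=c_2(c_0)>0$, each of the following pairs is feasible:
$$
\Big(c_2\sqrt{\tfrac R{ds}},\,0\Big),\qquad c_2\sqrt{\tfrac R{dp}}\,(1,1),\qquad \frac{c_2R}d\,(1,1).
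$$
Evaluating $\Gamma$ at these pairs shows that
$$d\Gamma^*\ge\frac{c_2}2\max\Big\{(1-\beta)\sqrt{dR/s},\ \sqrt{dR/p},\ R\Big\}.$$
The error in (24) is thus $o(d\Gamma^*)$. ∎
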